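# Efficient Linear Regression for Astronomical Data with Measurement Errors and Intrinsic Scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

The BCES estimator of Akritas & Bershady (1996) is asymptotically normal for data with heteroscedastic measurement errors and intrinsic scatter. Assuming that the true regression function is linear, we find the best accuracy that any estimator can have and give a closed-form estimator that attains it. The distributions of the true regressors and of the scatter are unknown and need not be smooth, and the scatter may vary along the line. Three kinds of information about the errors are considered: I) only their covariance matrices are known; II) their shape is also known, for example normal, with a characteristic function that has no zeros; III) there is one regressor, and the errors on the two axes are independent and have fixed but unknown shapes. The error bars may depend arbitrarily on the true values in case I, and also in case II if they have a known bound. Otherwise they must not predict the mean of the scatter.

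Asymptotic normality and consistent standard errors require only moment conditions. Local asymptotic minimaxity is proved at every distribution in case II, for nonsingular error covariances in case I, and under further regularity conditions in case III. With one regressor, normal errors, constant error bars and constant scatter, the BCES slope is efficient if and only if the true regressor is normal. The gain over the best weighted BCES estimator can be arbitrarily large, even when the shape of the errors is unknown. A safeguarded version needs only the assumptions of BCES and never has a larger asymptotic variance.

## 1. Introduction

Scaling relations such as the Tully-Fisher and color-luminosity relations are fitted to data in which each object has its own error bars, and in which the true values do not lie exactly on a line. Akritas & Bershady (1996; AB hereafter) subtracted the error covariances from the sample moments and proved that the resulting BCES estimator is asymptotically normal; see Fuller (1987) for related moment corrections. BCES needs no model for the regressor or the scatter, but it can be imprecise (Tremaine et al. 2002; Kelly 2007). AB named weighting, multiple regression and variable scatter as subjects for further work.

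The efficient methods now available require more to be specified. Kelly (2007) uses a likelihood with normal scatter and a normal mixture for the regressor. Bickel & Ritov (1987) and van der Vaart (1996) obtain efficiency with an unknown regressor distribution, but with homoscedastic normal disturbances. The closest work to ours is Garcia & Ma (2017), which builds on Tsiatis & Ma (2004). They leave both the regressor and the scatter unspecified, take the measurement errors from a parametric family, and also allow nonlinear regressions. Their estimator is *locally* efficient: it attains the bound when the user's working models for the unobserved distributions are correct.

Two other results are relevant. Nghiem & Potgieter (2023) add equations based on the phase function to the moment correction, for asymmetric regressors. Chen, Gu & Kwon (2025) show that the moment correction cannot be improved, even with normal errors, when the slope is only the coefficient of a best linear approximation.

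In this paper we take the regression to be truly linear and construct a single estimator that is efficient without working models. To our knowledge, such an estimator was not available even for normal errors of constant size. We also treat errors of unknown shape, by means of equations for *pairs* of objects from which the shape cancels.

Several of our tools are standard. Estimating equations are combined as in Hansen (1982), with a regularization in the spirit of Carrasco & Florens (2000). That a growing list of equations can exhaust the information is an idea of Chamberlain (1987), for directly observed data. Unbiased equations for a known error distribution go back to Stefanski (1989); see Butucea & Taupin (2008) for Fourier versions. The main work here is to prove that our lists of equations contain *all* the information, although the regression holds only between unobserved variables.

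Section 2 presents the models and the estimator. Section 3 shows that other estimators cannot do better. Section 4 compares the estimator with BCES in two examples, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Linear Regression

### 2.1. A Statistical Model

Let $X=(X_1,X_2)$ be the true values, with $X_1\in\mathbb R^p$ and $X_2\in\mathbb R$. The data are $n$ independent copies of $O=(Y,V)$, where

$$Y=X+\epsilon,\qquad E(\epsilon\mid X,V)=0,\qquad E(\epsilon\epsilon^\top\mid X,V)=V. \tag{1}$$

The blocks of $V$ are $V_{11}$, $V_{12}$ and $V_{22}$. Put $\tilde X=(1,X_1^\top)^\top$ and $\theta=(\alpha,\beta^\top)^\top$. We assume that $X_1$ has a nonsingular covariance matrix and that

$$X_2=\alpha+\beta^\top X_1+e,\qquad E(e\mid X_1,Z)=0. \tag{2}$$

There are two choices for $Z$. If $Z$ is a constant, the error bars may depend in any way on both true values. If $Z=V$, they may depend on $X_1$ and on the spread of $e$, but they do not predict its mean.

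We consider three models, each of which includes (1) and (2).

**Model I (covariances only).** Nothing more is known about $\epsilon$.

**Model II (known shape).** Here $\epsilon=V^{1/2}U$, with $U$ independent of $(X,V)$. The law of $U$ is known. It has mean zero, identity covariance, $E|U|^{p+4}<\infty$, and a characteristic function without zeros. If $Z$ is constant, $|V|$ has a known bound. The matrix $V$ may be singular.

**Model III (unknown shape).** Here $p=1$, $Z=V$, $V_{12}=0$ and $\sigma=V_{11}^{1/2}>0$. The errors are $\epsilon_1=\sigma U_1$ and $\epsilon_2=V_{22}^{1/2}U_2$, where $U_1$, $U_2$ and $(X,V)$ are independent. The laws of $U_1$ and $U_2$ have mean zero and variance one, and are otherwise unknown.

Let $P$ be the law of $O$, and write $Pf$ for the mean of $f$. Fix $q\in(2,3)$. Set $w=1+|Y|$ in Model II, and $w=1+|Y|^2+|V|$ in Models I and III. Each model is restricted to laws with $Pw^q<\infty$. Thus Model II needs only slightly more than two moments of $Y$.

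### 2.2. The Estimating Equations

Let $R=Y_2-\alpha-\beta^\top Y_1$. If $Z=V$, let $B$ and $B'$ range over the bounded half-open boxes with rational corners in the space of values of $V$. In Model III we use only boxes on which $V_{11}$ is bounded away from zero. If $Z$ is constant, there is one "box", with $1_B(Z)=1$.

In Model I we use the components of $1_B(Z)\rho$, where

$$\rho=\begin{pmatrix}R\\ Y_1R+V_{11}\beta-V_{12}\end{pmatrix},\qquad E(\rho\mid X,V)=\tilde Xe. \tag{3}$$

Setting the sample mean of $\rho$ to zero gives BCES.

In Model II the functions

$$\phi_v(t)=E\{\exp(it^\top\epsilon_1)\mid V=v\},\qquad \chi_v(t)=\frac{E\{(\epsilon_2-\beta^\top\epsilon_1)\exp(it^\top\epsilon_1)\mid V=v\}}{\phi_v(t)}$$

are known, apart from the linear dependence on $\beta$. We use the real and imaginary parts of $1_B(Z)m_t$ for $t\in\mathbb Q^p$, where

$$m_t=\frac{\exp(it^\top Y_1)}{\phi_V(t)}\{R-\chi_V(t)\},\qquad E(m_t\mid X,V)=\exp(it^\top X_1)\,e. \tag{4}$$

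The components of $\rho$ are $m_0$ and $-i\nabla_tm_t|_{t=0}$. In this sense BCES uses only the frequency zero.

In Model III the functions $\phi_v$ and $\chi_v$ are unknown. Let $O'$ be a second object. We use the functions of Model I, together with the real and imaginary parts of

$$1_B(V)1_{B'}(V')\exp\Big\{it\Big(\frac{Y_1}{\sigma}+\frac{Y_1'}{\sigma'}\Big)\Big\}\Big(\frac R\sigma-\frac{R'}{\sigma'}\Big),\qquad t\in\mathbb Q. \tag{5}$$

These have mean zero whatever the shape of the errors. Indeed, $R/\sigma=(e+\epsilon_2)/\sigma-\beta U_1$. The terms in $e$ and $\epsilon_2$ vanish by (2) and independence, and $E[\exp\{it(U_1+U_1')\}(U_1-U_1')]=0$ by exchangeability.

### 2.3. The EBCES Estimator

Regard each of the above functions as a function of $(O,O')$, and average it over the two orderings. In each model this gives a countable list of symmetric functions

$$H_j(O,O';\theta)=u_j(O,O')-A_j(O,O')^\top\theta,\qquad j=1,2,\ldots,$$

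with mean zero at the true $\theta$. A finite list is padded with zeros. Multiply each $H_j$ by a positive constant so that $|u_j|+|A_j|\le\{w(O)+w(O')\}/j$. Choose any integers $k_n\to\infty$, and put $H=(H_1,\ldots,H_{k_n})^\top$ and $\lambda_n=1/\log n$.

**Step 1.** Average $u_j$ and $A_j^\top$, $j\le k_n$, over all pairs of distinct objects. This gives a vector $\hat u$ and a matrix $\hat D$. Put $\tilde\theta=(\hat D^\top\hat D)^{-1}\hat D^\top\hat u$.

**Step 2.** Compute

$$\hat\xi_i=\frac2{n-1}\sum_{l\ne i}H(O_i,O_l;\tilde\theta),\qquad \hat\Omega=\frac1n\sum_{i=1}^n\hat\xi_i\hat\xi_i^\top,\qquad \hat W=(\hat\Omega+\lambda_n\mathrm{Id})^{-1}.$$

**Step 3.** Set

$$\hat\Sigma=(\hat D^\top\hat W\hat D)^{-1},\qquad \hat\theta=\hat\Sigma\hat D^\top\hat W\hat u. \tag{6}$$

If $\hat D$ does not have full column rank, the estimates are set to zero. We call $\hat\theta$ the EBCES (efficient BCES) estimator. In Model I with constant $Z$ it is exactly BCES.

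To describe its variance, let $\xi_j(O)=2E\{H_j(O,O';\theta)\mid O\}$ and $D_j=EA_j$. For a function of one object, $\xi_j$ is that function itself. Let $\mathcal A$ be the closed linear span of the pairs $(\xi_j,D_j)$ in $L^2(P)\times\mathbb R^{p+1}$. The $D_j$ span $\mathbb R^{p+1}$, as shown in the Appendix. We may therefore define a symmetric matrix $\Sigma=\Sigma(P)$ by

$$c^\top\Sigma c=\min\{P\psi^2:(\psi,c)\in\mathcal A\}. \tag{7}$$

The right side is a quadratic form because the minimizer is linear in $c$.

We measure accuracy uniformly near $P$. Let $\mathcal U_\varepsilon(P)$ consist of the laws $Q$ in the model that satisfy $Qw^q\le Pw^q+\varepsilon$ and can be coupled with $P$ so that, with probability at least $1-\varepsilon$, the two $V$'s are equal and the two $Y$'s differ by at most $\varepsilon$. Fix $c\in\mathbb R^{p+1}$ and a bounded, continuous, nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$. For an estimator $T_n$ of $c^\top\theta$, put

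$$\mathcal R_{n,\varepsilon}(T_n)=\sup_{Q\in\mathcal U_\varepsilon(P)}E_Q\,\ell\big(\sqrt n\,|T_n-c^\top\theta(Q)|\big),\qquad \mathcal R_*=E\,\ell\big(|N(0,c^\top\Sigma c)|\big).$$

**Theorem 1.** *At every $P$ in Model I, II or III,*

$$\sqrt n(\hat\theta-\theta)\to N(0,\Sigma)\ \text{ in distribution},\qquad \hat\Sigma\to\Sigma\ \text{ in probability},$$

*and*

$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\varepsilon}(c^\top\hat\theta)=\mathcal R_*.$$

*If $E|Y|^4<\infty$, then $\Sigma\le\Sigma_{\rm BCES}$, the asymptotic covariance matrix of BCES.*

In particular, when $c^\top\Sigma c>0$, the usual normal confidence intervals are valid with standard error $(c^\top\hat\Sigma c/n)^{1/2}$.

The extra assumptions can be checked on the data. Compute EBCES as if Model II held with $Z=V$ and normal errors. Let $\check\theta=\hat\theta$ if $|\hat u-\hat D\tilde\theta|\le n^{-1/4}$, and let $\check\theta$ be BCES otherwise.

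**Corollary.** *Assume only (1), $E|Y|^4<\infty$, and that $X_1$ has a nonsingular covariance matrix. Let $\theta$ be the population least squares coefficient of $X_2$ on $\tilde X$. Then $\sqrt n(\check\theta-\theta)$ is asymptotically normal with mean zero and covariance at most $\Sigma_{\rm BCES}$. If Model II does hold with $Z=V$ and normal errors, then $\check\theta=\hat\theta$ with probability tending to one.*

## 3. Other Estimators

By (7), EBCES is the best combination of the equations in subsection 2.2. This leaves open whether a likelihood, Bayesian or other method could extract more from the data. The following result, which is our main one, applies to all estimators.

**Theorem 2.** *Suppose that one of the following holds.*

*a) The model is I, and $V$ is almost surely nonsingular under $P$.*

*b) The model is II, and $P$ is any law in it.*

*c) The model is III, and under $P$:*

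- *$\beta\ne0$, and $V$ and $1/\sigma$ are bounded;*
- *$X$, $U_1$ and $U_2$ have moments of all orders;*
- *$U_1$ has a positive density, and the characteristic functions of $U_1$ and $U_2$ have no zeros;*
- *there is no real $t$ for which $E\{\exp(itX_1/\sigma)\mid V\}=0$ almost surely.*

*Then, for every $c$, every $\ell$ as above, and every sequence of estimators $T_n$,*

$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\mathcal R_{n,\varepsilon}(T_n)\ge\mathcal R_*.$$

*Hence EBCES is locally asymptotically minimax at $P$.*

Part a) identifies the best use of the error bars alone. If they may depend arbitrarily on the true values, BCES is optimal. If $Z=V$, the best weighting of the BCES equations is optimal, and EBCES finds it without a model for the scatter. Parts b) and c) determine how much more is gained when the errors have a common shape.

The proof does not assume that the true values have a density. We blur them slightly with noise whose characteristic function has compact support. At the blurred law, the efficient influence function can be averaged over this noise without increasing its variance. The average involves only bounded frequencies, so it can be compared with the functions (4).

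## 4. Examples

In this section $p=1$, and $\Sigma^{\rm I}$, $\Sigma^{\rm II}$, $\Sigma^{\rm III}$ denote the slope entry of $\Sigma$ in the three models.

### 4.1. Constant Error Bars

If all objects have the same error bars and the same scatter, weighting by error bars has no effect. Nevertheless, BCES can almost always be improved.

**Proposition 1.** *In Model II, let the errors be normal and let $V$ be constant, with $V_{11}>0$. Suppose that $E(e^2\mid X_1)$ is constant, $\operatorname{Var}R>0$ and $E|Y|^4<\infty$. Then $\Sigma^{\rm II}$ equals the asymptotic variance of the BCES slope if $X_1$ is normal, and is strictly smaller otherwise.*

### 4.2. Errors of Unknown Shape

The gain can be very large when most objects have nearly the same true regressor and a few lie far away. The bulk then adds noise to (3) while carrying little information about the slope.

**Proposition 2.** *For every $K$ there is a law in all three models, with $Z=V$, normal errors and error bars independent of $X$, for which*

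$$\Sigma^{\rm I}>K\,\Sigma^{\rm III}\ge K\,\Sigma^{\rm II}.$$

Thus the pair equations (5) can outperform every weighting of BCES by the error bars by an arbitrary factor, without using the normality of the errors.

## 5. Discussion

The choice of equations should reflect what is known about the measurements. Equations (3) are appropriate when only the error covariances are trusted, (4) when the shape is known, and (3) with (5) when the shape is unknown but common to all objects. Boxes in $V$ should be used only if the error bars do not predict the mean of the scatter. Our gains do not conflict with Chen, Gu & Kwon (2025), because they come from the linearity assumption (2).

The results have several limits. They are asymptotic, and we have not studied how best to choose $k_n$, $\lambda_n$ or the ordering of the equations in small samples. The minimax statements let $n\to\infty$ before the neighborhood shrinks, as in Hájek (1972). The Corollary holds at each fixed distribution, and is not claimed uniformly over small departures from the working model. Each lower bound refers to its stated model, so further assumptions, such as normal scatter or the conditional independence of $\epsilon$ and $X$ in Model I, may permit a smaller variance. Truncated samples are not covered.

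## Appendix: Proofs

Throughout, $C$ denotes a constant that may change from line to line.

**Proof of Theorem 1.** Suppose that $D_j^\top h=0$ for all $j$. In Models I and III this gives $E\{1_B(Z)\tilde X\tilde X^\top\}h=0$ for all $B$. In Model II it gives $E\{1_B(Z)\exp(it^\top X_1)\tilde X^\top h\}=0$ for all $B$ and $t$. In either case $\tilde X^\top h=0$ almost surely, so $h=0$. Thus finitely many $D_j$ span $\mathbb R^{p+1}$, and the corresponding equations determine $\theta(P)$.

Let the sample come from $P_n\in\mathcal U_{\varepsilon_n}(P)$, where $\varepsilon_n\to0$. Write $\theta_n=\theta(P_n)$. Let $\xi$, $D_n$ and $\Omega_n=P_n\xi\xi^\top$ be formed under $P_n$ from the first $k_n$ equations, the rows of $D_n$ being the $D_j^\top$.

The $H_j$ are continuous in the $Y$'s, and $P_nw^q$ is bounded. The coupling and uniform integrability therefore show that the means of each $u_j$ and $A_j$ converge to their values under $P$. Hence $\theta_n\to\theta$, and the smallest singular value of $D_n$ is eventually bounded away from zero. In the same way, each fixed entry $4E\{H_j(O,O';\theta_n)H_l(O,O'';\theta_n)\}$ of $\Omega_n$ converges.

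Since $\sum j^{-2}<\infty$, the following bounds hold in the Euclidean and Frobenius norms whatever $k_n$ is. We have $|\xi|\le Cw$. The Hoeffding decomposition of a U-statistic gives

$$\hat D-D_n=O_p(n^{-1/2}),\qquad \hat u-\hat D\theta_n=\bar\xi+O_p(n^{-1}),\qquad \bar\xi=O_p(n^{-1/2}),$$

where $\bar\xi$ is the sample mean of $\xi$. Hence $\tilde\theta-\theta_n=O_p(n^{-1/2})$. Conditioning on $O_i$ then gives $n^{-1}\sum_i|\hat\xi_i-\xi(O_i)|^2=O_p(n^{-1})$.

Split $\xi\xi^\top$ according to whether $w\le n^{1/q}$. The expected error of its sample mean is at most

$$C\{n^{-1}P_nw^41(w\le n^{1/q})\}^{1/2}+CP_nw^21(w>n^{1/q})\le Cn^{2/q-1}.$$

Thus $\hat\Omega-\Omega_n=O_p(n^{2/q-1})$.

Put $W_n=(\Omega_n+\lambda_n\mathrm{Id})^{-1}$, $\Sigma_n=(D_n^\top W_nD_n)^{-1}$ and $\Gamma_n=\Sigma_nD_n^\top W_n$. The matrices $\Sigma_n$ are bounded, because $\Omega_n$ is. The operator norms of $W_n$ and $\hat W$ are at most $\log n$, while all estimation errors above decay as powers of $n$. It follows that

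$$\hat\Sigma-\Sigma_n=o_p(1),\qquad \sqrt n(\hat\theta-\theta_n)=\sqrt n\,\Gamma_n\bar\xi+o_p(1).$$

Since $|\Gamma_n\xi|\le Cw\log n$, Lyapunov's condition holds with exponent $q$. The covariance of $\Gamma_n\xi$ is $S_n=\Gamma_n\Omega_n\Gamma_n^\top\le\Sigma_n$. Along any subsequence on which $S_n\to S$, the limit law is therefore $N(0,S)$.

Next,

$$c^\top\Sigma_nc=\min\{\gamma^\top\Omega_n\gamma+\lambda_n|\gamma|^2:D_n^\top\gamma=c\}.$$

Because finitely many $D_j$ span, the minimum in (7) is approached by finite combinations $\gamma$ with $\sum\gamma_jD_j=c$ exactly. For the same reason, such a $\gamma$ can be changed by $o(1)$ in a fixed finite set of coordinates so that $D_n^\top\gamma=c$. Hence $\limsup c^\top\Sigma_nc\le c^\top\Sigma c$, and every limit $S$ satisfies $S\le\Sigma$. As the sequence $P_n$ was arbitrary, the limiting risk is at most $\mathcal R_*$.

If $P_n=P$, then $\Gamma_nD_n=\mathrm{Id}$ and (7) give $S_n\ge\Sigma$. So $S_n$ and $\Sigma_n$ both tend to $\Sigma$. This proves the two limits, and also equality for the risk.

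Finally, let $E|Y|^4<\infty$, which by (1) implies $E|V|^2<\infty$. On a box, the difference quotients of $m_t$ at $t=0$ are dominated by $C(1+|Y|^2)$. Thus in all three models $1_B(Z)\rho$, and then $\rho$ itself, is an $L^2(P)$ limit of combinations of the listed functions. The same combinations work for every value of the parameter. Therefore $(\gamma^\top\rho,E(\tilde X\tilde X^\top)\gamma)\in\mathcal A$ for all $\gamma$. Taking $\gamma=(E\tilde X\tilde X^\top)^{-1}c$ gives $c^\top\Sigma c\le c^\top\Sigma_{\rm BCES}c$. ∎

**Proof of the Corollary.** The approximation of $\rho$ in the last paragraph does not require the working model to be true. It shows that the $D_j$ span $\mathbb R^{p+1}$, and that any common root of the equations $EH_j=0$ solves $E\rho=0$ and so equals $\theta$.

If a common root exists, the proof of Theorem 1 applies with $P_n=P$. In that case $|\hat u-\hat D\tilde\theta|=O_p(n^{-1/2})$, so $\check\theta=\hat\theta$ with probability tending to one. If none exists, some finite subsystem of full rank is inconsistent. Then $|\hat u-\hat D\tilde\theta|$ is bounded away from zero in probability, and $\check\theta$ is BCES with probability tending to one. The asymptotic normality of BCES follows from the central limit theorem for $\rho$, as in AB. ∎

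**Proof of Theorem 2.** We use two published facts.

(i) If a path of laws is differentiable in quadratic mean, so is its image under a measurable map, and the new score is the conditional expectation of the old one (Le Cam & Yang 1988).

(ii) Let $P_\omega$ be differentiable in quadratic mean at $\omega=0$, with Fisher information $J$. Let a real parameter have derivative $d\ne0$ along this path. For any estimators, the lower limit of the maximum risk over any fixed neighborhood of $\omega=0$ is at least $E\ell(|N(0,d^2/J)|)$ (Hájek 1972; van der Vaart 1998, Theorem 8.11). If $J=0$ the bound is $\sup\ell$, as is seen by adjoining independent normal observations with arbitrarily small information.

We may assume $c^\top\Sigma c>0$. Fix $\tau_0>0$ with $\tau_0^2<c^\top\Sigma c$. By (ii), it suffices to find in each $\mathcal U_\varepsilon(P)$ a path for which the ratio $d^2/J$ for $c^\top\theta$ exceeds $\tau_0^2$.

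We use the coordinates $x=(X_1,e)$ and $y=(Y_1,R)$, computed at $\theta(P)$. The error is then $y-x=(\epsilon_1,\epsilon_2-\beta^\top\epsilon_1)$. In Models II and III, $F_v$ denotes its law given $V=v$. Fourier transforms use the kernel $\exp(it^\top x)$.

*Step 1. Separation.* By (7), the closed subspace $\mathcal A$ is disjoint from the weakly compact convex set $\{\psi:P\psi^2\le\tau_0^2\}\times\{c\}$. Strict separation gives $s\in L^2(P)$ and $h\in\mathbb R^{p+1}$ such that

$$P(s\psi)=h^\top d\quad\text{for all }(\psi,d)\in\mathcal A,\qquad\qquad h^\top c>\tau_0\|s\|. \tag{8}$$

*Step 2. A nearby law and paths through it.* Put $r=p+4$ in Models I and II, and $r=8$ in Model III. The density proportional to $(\sin u/u)^{2r+2}$ has $2r$ moments, finite Fisher information and a compactly supported characteristic function. Take $p+1$ independent variables with this density. Multiply the first $p$ by $\eta^2$ and the last by $\eta$. Call the result $T=(T_1,T_2)$, and let $\kappa$ be its density. Also let $\nu$ be the probability density on $\mathbb R^{p+1}$ proportional to $(1+|u|^2)^{-r/2}$.

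Let $G$ be a law of $(x,V,\epsilon)$ that generates $P$. Obtain $G_0$ from $G$ by adding an independent $T$ to $x$. Define $G_1$, with the same law of $V$, as follows.

- In Model I, $x$ is standard normal and independent of $V$, and $\epsilon$ is conditionally $N(0,V)$.
- In Models II and III, draw $(Y_1,R,V)$ from $P$ and set $x=(Y_1,\pm R)+T'$, with an independent fair sign and an independent $T'\sim\nu$. Then draw a fresh error from $F_V$.

For $0<\delta\le\eta\le1/2$, let $G^*=(1-\delta)G_0+\delta G_1$. Write $E_0,E_1,E^*$ for the expectations, and $P_0,P_1,P^*$ for the laws of $O$. Both components satisfy (1), (2) and the moment condition, and in Models II and III they have the same error law. So $P^*$ is in the model, and it lies in $\mathcal U_{\varepsilon/2}(P)$ for small $\eta$.

The law $G^*$ has a density $g^*$ with respect to Lebesgue measure in $x$ times the law of $(V,\epsilon)$. The function $S=-\tilde X\,\partial_e\log g^*$ is square integrable. This follows from the convexity of Fisher information, the product form of $\kappa$, and the boundedness of $\nabla\log\nu$.

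To form a path, multiply $G^*$ by $(1+\omega b_1)(1+\omega b_2)$ and then add $\omega\dot\theta^\top\tilde X$ to $X_2$. Here $\dot\theta$ is any vector, and $b_1(x,V)$ is bounded and centered, with $E^*(b_1e\mid X_1,Z)=0$. The function $b_2$ is bounded and depends on the model.

- In Model I it is orthogonal, given $(x,V)$, to all polynomials in $\epsilon$ of degree at most two.
- In Model II it is zero.
- In Model III it is a function of $U_1$ orthogonal to $1$, $U_1$ and $U_1^2$.

For small $\omega$ the path stays in $\mathcal U_\varepsilon(P)$ and has parameter $\theta+\omega\dot\theta$. The shifts of $X_2$ act on root densities as a strongly continuous unitary group. Hence the path is differentiable in quadratic mean, and by (i) its observed score is $E^*(\dot\theta^\top S+b_1+b_2\mid O)$.

Let $\tau_*^2$ be the supremum of $(c^\top\dot\theta)^2/J$ over these paths. We must show that $\tau_*>\tau_0$ for suitable small $\eta$ and $\delta$, so we may assume $\tau_*<\infty$. The Riesz representation theorem then gives a function $\psi(y,v)$ with

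$$P^*\psi=0,\qquad P^*\psi^2=\tau_*^2,\qquad E^*(\psi S)=c,\qquad E^*(\psi b_1)=E^*(\psi b_2)=0. \tag{9}$$

*Step 3. The form of $\psi$.* Let $f=E^*(\psi\mid x,V)$. For any bounded $b(x,V)$, the function

$$b-\operatorname{sgn}(e)\,\frac{E^*(be\mid X_1,Z)}{E^*(|e|\mid X_1,Z)}$$

is bounded, and is an admissible $b_1$ after centering. Its orthogonality to $f$, for all $b$, gives

$$f=a(X_1,Z)\,e,\qquad a=\frac{E^*\{f\operatorname{sgn}(e)\mid X_1,Z\}}{E^*(|e|\mid X_1,Z)}. \tag{10}$$

Under $G_1$, $x$ has a positive density given $V$. So (10) holds for Lebesgue-almost every $x$, for almost every $V$.

We have $E_0(e^2\mid X_1,Z)\ge ET_2^2$, and $E_1(e^2\mid X_1,Z)$ is bounded below by a positive constant. Since $E^*f^2\le\tau_*^2$,

$$E_0a^2\le C\tau_*^2/\eta^2,\qquad E_1a^2\le C\tau_*^2/\delta. \tag{11}$$

Here and below, $C$ does not depend on $\eta$ or $\delta$.

In Model I more is true. Take $b_2=b(x,V)\,b_0(V^{-1/2}\epsilon)\,dG_1/dG^*$, with $b$ and $b_0$ bounded and $b_0$ orthogonal to quadratics under the standard normal law. A countable set of such $b_0$ is dense in the orthogonal complement of the quadratics, because that complement has finite codimension. By (9), for almost every $v$, the function $\psi(\cdot,v)$ equals a polynomial of degree at most two Lebesgue-almost everywhere. The equality also holds $P^*$-almost everywhere, since $y$ has a conditional density. By (1), $f(\cdot,v)$ is this polynomial plus a constant determined by its quadratic part. Then (10) forces $a=\gamma(Z)^\top\tilde X$, and comparison with (3) gives

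$$\psi=\gamma(Z)^\top\rho\qquad\text{(Model I)}. \tag{12}$$

In all three models, integration by parts in $e$ now gives $c=E^*(a\tilde X)$. In Models II and III, $S$ is a function of $(x,V)$, so $c=E^*(aeS)=E^*(a\tilde X)$. In Model I, use (12) and (1) on $\{|\gamma(Z)|\le k\}$, and let $k\to\infty$ by dominated convergence.

With expectations under the original law $G$ and an independent $T$, define

$$\Delta(a)=E\{a(X_1+T_1,Z)\tilde X\},\qquad \bar\psi(y,v)=E\psi(y+T,v).$$

Then $c=(1-\delta)[\Delta(a)+E\{a(X_1+T_1,Z)(0,T_1^\top)^\top\}]+\delta E_1(a\tilde X)$. Since $E|T_1|^2=C\eta^4$, (11) and Jensen's inequality give

$$|c-(1-\delta)\Delta(a)|\le C(\eta+\sqrt\delta)\tau_*,\qquad P\bar\psi^2\le P_0\psi^2\le\frac{\tau_*^2}{1-\delta}. \tag{13}$$

In Steps 4 and 5 we prove

$$|P(s\bar\psi)-h^\top\Delta(a)|\le C_\eta\sqrt\delta\,\tau_*, \tag{14}$$

with $C_\eta$ independent of $\delta$. Together, (13) and (14) yield

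$$h^\top c\le\tau_*\{\|s\|+C\eta+(C+C_\eta)\sqrt\delta\}.$$

Choosing first $\eta$ and then $\delta$ small, we obtain $\tau_*>\tau_0$ from (8). This will complete the proof.

*Step 4. Relation (14) in Models I and II.* In these models its left side is zero.

In Model I, the coordinates of $T$ are independent and centered. So (12) gives $\bar\psi=\gamma(Z)^\top\rho$ and $\Delta(a)=E\{\tilde X\tilde X^\top\gamma(Z)\}$. Truncating $\gamma$ and then approximating it by step functions shows that $(\bar\psi,\Delta(a))\in\mathcal A$. Now apply (8).

In Model II, define $L_v$ by $\hat L_v=\hat\kappa/\hat F_v$, so that $L_v*F_v=\kappa$. This is the deconvolution kernel of Stefanski & Carroll (1990). Fix a box $B_0$, and work on $\{Z\in B_0\}$, where $V$ is bounded. There the functions $\hat L_v$ have a common compact support and uniformly bounded derivatives up to order $r$. Hence $|L_v|\le M\nu$, with $M$ depending on $\eta$ and $B_0$.

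For a function $a_0(x_1,z)$ vanishing for $z\notin B_0$, put

$$(\Lambda a_0)(O)=\int a_0(Y_1+u_1,Z)\,(R+u_2)\,L_V(u)\,du .$$

By the construction of $G_1$,

$$P(\Lambda a_0)^2\le2M^2E_1(a_0^2e^2). \tag{15}$$

Thus $\Lambda$ is continuous for the norm $\{E^*(a_0^2e^2)\}^{1/2}$. So is $\Delta$, by the argument for (11).

The functions $1_B(z)\exp(it^\top x_1)$, with $B\subset B_0$ and $t$ rational, span a dense subspace for this norm, by uniqueness of Fourier transforms. Since $\kappa$ is even in its last coordinate, direct calculation gives for such a function

$$\Lambda a_0=\hat\kappa(t,0)\,1_B(Z)m_t,\qquad \Delta(a_0)=\hat\kappa(t,0)\,E\{1_B(Z)\exp(it^\top X_1)\tilde X\}. \tag{16}$$

By (8), $P(s\Lambda a_0)=h^\top\Delta(a_0)$ for these functions. By continuity the same holds for $a_0=a1_{B_0}$.

Finally, on $\{Z\in B_0\}$,

$$\bar\psi(y,v)=\iint\psi(y+u+u',v)\,F_v(du')\,L_v(u)\,du=\int f(y+u,v)L_v(u)\,du=\Lambda(a1_{B_0}).$$

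Fubini's theorem applies $P$-almost everywhere, because the absolute double integral has $P$-mean at most $2MP_1|\psi|$ on this set. Letting $B_0$ increase to the whole space gives $P(s\bar\psi)=h^\top\Delta(a)$.

*Step 5. Relation (14) in Model III.* Define $m_t$ and $\Lambda$ with the true error law. One box carries all the mass. As in Step 4, (15) and (16) hold, and $\bar\psi=\Lambda a$. However, (8) no longer applies to $m_t$. We first find the discrepancy, and then show that a change in the shape of $U_1$ accounts for it.

Let $\phi$ be the characteristic function of $U_1$. Then $\chi_V(t/\sigma)/\sigma=i\beta\phi'(t)/\phi(t)$ does not depend on $V$, so it may be subtracted from both terms in the last factor of (5). Put

$$n_t=m_{t/\sigma}/\sigma,\qquad g_B(t)=E\{1_B(V)\exp(itX_1/\sigma)\}.$$

The pair $(\xi,D)$ belonging to (5) is then $\phi(t)^2$ times

$$\Big(\,(g_{B'}1_B-g_B1_{B'})\,n_t,\ \ E\{(g_{B'}1_B-g_B1_{B'})\exp(itX_1/\sigma)\tilde X/\sigma\}\Big). \tag{17}$$

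Define

$$d_B(t)=E\big[1_B(V)\{s\,n_t-\exp(itX_1/\sigma)\,h^\top\tilde X/\sigma\}\big].$$

The functions $g_B$ and $d_B$ are infinitely differentiable, since all moments are finite. By (8) and continuity, $g_{B'}d_B=g_Bd_{B'}$ for all real $t$. For each $t$, some $g_{B'}(t)$ is nonzero by hypothesis. Hence $d_B=\zeta g_B$ for all $B$, with one smooth function $\zeta$ satisfying $\zeta(-t)=\overline{\zeta(t)}$.

The list also contains the functions (3). Applying (8) to them, with the bounded weights $1_B/\sigma$ and $1_B/\sigma^2$, gives $d_B(0)=d_B'(0)=0$. So $\zeta(0)=\zeta'(0)=0$.

Since $B$ is arbitrary, the identity $d_B=\zeta g_B$ holds conditionally on $V$. By continuity it holds almost surely for all $t$ at once. We may therefore replace $t$ by $\sigma t$, which gives

$$E(s\,m_t\mid V)=E\big[\exp(itX_1)\{h^\top\tilde X+\sigma\zeta(\sigma t)\}\mid V\big]. \tag{18}$$

Now let $\mu$ be a signed density on $\mathbb R$ with $\|\mu\|_r=\int(1+|u|)^r|\mu(u)|\,du<\infty$. Let $P^\mu$ and $P_1^\mu$ be the signed laws of $O$ obtained by keeping the law of $(x,V)$ under $G$ and $G_1$, respectively, and replacing the density of $U_1$ by $\mu$.

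The ratio $\nu(y+u)/\nu(y)$ lies between $C^{-1}(1+|u|)^{-r}$ and $C(1+|u|)^r$, and $V$ is bounded. Hence, with convolution in $y$,

$$|P_1^\mu|\le C\|\mu\|_rP_1,\qquad |P^\mu|*\nu\le C\|\mu\|_r\,(P*\nu).$$

The second bound gives

$$|P^\mu\Lambda a_0|\le CM\|\mu\|_r\{E_1(a_0^2e^2)\}^{1/2}. \tag{19}$$

If $\mu$ is an admissible $b_2$ times the density of $U_1$, then (9) says that $(1-\delta)P^\mu\Lambda a+\delta P_1^\mu\psi=0$. Since $P_1\psi^2\le\tau_*^2/\delta$, the first bound gives

$$|P^\mu\Lambda a|\le C\|\mu\|_r\sqrt\delta\,\tau_*. \tag{20}$$

The density of $U_1$ is positive, so its bounded multiples are dense for $\|\cdot\|_r$. They remain dense after the three continuous linear constraints $\int u^j\mu(u)\,du=0$, $j=0,1,2$, are imposed. By (19), relation (20) therefore holds for every $\mu$ satisfying these constraints.

Choose $\mu$ by

$$\hat\mu(t)=\frac{\iota(t)\phi(t)}{i\beta}\int_0^t\zeta(u)\,du .$$

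Here $\iota$ is real, smooth, even and compactly supported. It equals one on an open interval containing all values $\sigma t$ with $\hat\kappa(t,0)\ne0$. Then $\mu$ is a real Schwartz function that does not depend on $\delta$. It satisfies the three constraints, because $\hat\mu(t)=O(t^3)$ at zero.

When $\hat\kappa(t,0)\neq0$, relations (2) and (4) give

$$P^\mu(1_Bm_t)=E\{1_B\exp(itX_1)\,\sigma\,i\beta\,(\hat\mu/\phi)'(\sigma t)\}=E\{1_B\exp(itX_1)\,\sigma\zeta(\sigma t)\}.$$

With (16) and (18), this shows that

$$P(s\Lambda a_0)=h^\top\Delta(a_0)+P^\mu\Lambda a_0$$

on the dense subspace of Step 4. By (15) and (19), the identity extends to $a_0=a$. Then (20) gives (14). ∎

**Proof of Proposition 1.** Put $v_R=\operatorname{Var}(R\mid V)$ and $v_C=V_{12}-\beta V_{11}$. For normal errors, $\chi_V(t)=itv_C$. So the combinations of (3) and (4) have the form

$$\psi_g=g(Y_1)R-v_C\,g'(Y_1),$$

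with $g$ affine or trigonometric. The corresponding derivative vector is $E\{g(Y_1)\tilde X\}$. Gaussian integration by parts and the constancy of $E(e^2\mid X_1)$ give

$$P(\psi_f\psi_g)=E\{v_R\,f(Y_1)g(Y_1)+v_C^2\,f'(Y_1)g'(Y_1)\}. \tag{21}$$

After a translation we may take $EX_1=0$. Let $v_X=\operatorname{Var}X_1$. The BCES slope corresponds to $f(y)=y/v_X$. It minimizes (7) if and only if $P(\psi_f\psi_g)$ is a linear function of the derivative vector of $\psi_g$. That is, there must be constants $l_0$ and $l_1$ such that, for all such $g$,

$$\{v_RE(Y_1g)+v_C^2Eg'\}/v_X=l_0Eg+l_1E(X_1g).$$

The choices $g=1$ and $g(y)=y$ give $l_0=0$ and $l_1=\{v_R(v_X+V_{11})+v_C^2\}/v_X^2$. Also $E(X_1g)=E(Y_1g)-V_{11}Eg'$. Since $v_RV_{11}+v_C^2>0$, the condition reduces to

$$E\{Y_1g(Y_1)\}=(v_X+V_{11})\,Eg'(Y_1).$$

For $g(y)=\exp(ity)$, this is the differential equation of the normal characteristic function. So it holds if and only if $Y_1$ is normal, which is equivalent to normality of $X_1$. ∎

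**Proof of Proposition 2.** Take $\alpha=0$, $\beta=1$, $V_{22}=1$ and $V_{12}=0$. Let $e$, $U_1$ and $U_2$ be standard normal, and let $\sigma$ be $1$ or $2$ with equal probability. Let $X_1=\pm x_0$ with probability $v_X/(2x_0^2)$ each, and $X_1=0$ otherwise. All these variables are independent. Formula (21) holds with $f$ and $g$ depending also on $\sigma$, and $v_C=-\sigma^2$.

In Model I, $g=\gamma_0(\sigma)+\gamma_1(\sigma)y$. The constraint $E(X_1g)=1$ means $E\gamma_1=1/v_X$. So (21) gives $\Sigma^{\rm I}\ge E\gamma_1^2\ge v_X^{-2}$.

For Model III, let $f(u)=-\sin^3(\pi u/2)\cos(\pi u)$. This is a finite sum $\sum_jc_j\sin(t_ju)$, with $f'(0)=0$, $f(1/2)=0$ and $f(1)=1$. Use the imaginary part of (17), with $B$ selecting $\sigma=1$ and $B'$ selecting $\sigma=2$, at the frequencies $t_j/x_0$. These pairs belong to $\mathcal A$ by continuity in $t$. At these frequencies $g_B$ and $g_{B'}$ are real and equal $\frac12+O(x_0^{-2})$. Hence $\mathcal A$ contains the pair corresponding to

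$$g(y)=f(y/x_0)\quad\text{for }\sigma=1,\qquad g(y)=-\tfrac12\tilde f\big(y/(2x_0)\big)\quad\text{for }\sigma=2,$$

where $\tilde f$ is a sine sum with the same frequencies and with coefficients $c_j\{1+O(x_0^{-2})\}$.

By symmetry, $Eg=0$. Let $x_0\to\infty$ with $v_X$ fixed. The event $X_1=0$ contributes $O(x_0^{-6})$ to both $Eg^2$ and $Eg'^2$. Since $v_R=3$ when $\sigma=1$, we find

$$E(X_1g)\sim\frac{v_X}{2x_0},\qquad P\psi_g^2\sim\frac{3v_X}{2x_0^2}.$$

Thus $\limsup_{x_0\to\infty}\Sigma^{\rm III}\le6/v_X$. Taking $v_X<1/(6K)$ and then $x_0$ large gives the first inequality. Since $\sigma$ takes only two values, each pair (17) is a combination of pairs from (4), and the pairs from (3) are limits of such combinations. This gives $\Sigma^{\rm II}\le\Sigma^{\rm III}$. ∎
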